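# A Rescaling Approach to Convex Losses for Real-Valued Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A statistic of a distribution can be learned by empirical risk minimization when it is elicitable, that is, when it is the unique minimizer of an expected loss. For the minimization to be tractable, the loss should also be convex. Convex losses are known to exist for finitely many outcomes under smoothness conditions. This paper characterizes the real-valued statistics that have a convex loss, on an arbitrary outcome space and with no smoothness. On any convex class of distributions that contains the point masses or is closed under conditioning, a statistic has a convex loss if and only if it is elicitable and continuous along mixtures. We then determine how much curvature the loss can have. Replacing a fraction $\varepsilon$ of the distribution moves the statistic by at most $\Lambda\varepsilon$ if and only if some convex loss has curvature at least $1/\Lambda$ times the spread of its slopes. Every such statistic has a loss that is bounded, $1$-exp-concave and $1/(8\Lambda^2)$-strongly convex, and the dependence on $\Lambda$ is optimal. As a result, every stable elicitable statistic can be predicted online with the fast rates known for the mean.

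## 1. Introduction

The loss function determines what a learning algorithm learns. The squared loss leads to the conditional mean, the pinball loss to a conditional quantile, and the asymmetric squared loss to an expectile. Property elicitation studies the reverse direction, from a target statistic to a loss that it minimizes. It has been used in forecast evaluation (Gneiting 2011), in risk management (Ziegel 2016) and in the design of surrogate losses (Finocchiaro et al. 2021).

Continuous real-valued statistics that admit some loss are well understood (Lambert et al. 2008, Steinwart et al. 2014). The losses supplied by this theory are generally not convex. Their expectations are unimodal in a single prediction, but unimodality is lost when the loss is composed with a linear model and summed over examples. Convexity survives both operations, and stronger forms of it give fast learning rates. It is therefore natural to ask whether insisting on a convex loss restricts the statistics that can be learned.

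### 1.1 The elicitation problem and the research questions

Let $\mathcal P$ be a convex class of distributions of an outcome $Y$. A loss $\ell$ elicits a statistic $\Gamma:\mathcal P\to\mathbb R$ if $\Gamma(p)$ is the unique minimizer of $r\mapsto \mathbb E_p\,\ell(r,Y)$ for every $p\in\mathcal P$.

Finocchiaro and Frongillo (2018) constructed convex losses for continuous elicitable statistics. They assume that there are finitely many outcomes, that the statistic is nowhere locally constant, and that its level sets vary smoothly. Their result leaves three questions open. Can the regularity conditions be removed? What happens when there are infinitely many outcomes, as in regression? When can the loss be made strongly convex, and with what constant?

### 1.2 Contributions

We answer these questions as follows.

**An exact characterization of the statistics with a convex loss.** A real-valued statistic is elicited by a convex loss if and only if it is elicitable and continuous along mixtures (Theorem 1). The outcome space is any measurable space. The statistic may be unbounded, nondifferentiable or locally constant, and the loss that originally elicits it may be discontinuous. The only condition on $\mathcal P$ besides convexity is a mild richness assumption, which cannot be dropped.

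**An exact correspondence between stability and curvature.** Strongly convex Lipschitz losses are known to have stable minimizers. We prove a converse. An elicitable statistic has sensitivity at most $\Lambda$ exactly when it has a convex loss whose curvature is at least the spread of its slopes divided by $\Lambda$ (Theorem 2). The equivalence loses no constant factor.

**A counterpart of the squared loss for every stable statistic.** Every elicitable statistic with sensitivity $\Lambda$ has a loss with values in $[0,1]$ that is $1$-exp-concave and $1/(8\Lambda^2)$-strongly convex (Theorem 3). The last constant is optimal within a factor of $32$. It follows that the conditional statistic can be predicted with total squared error at most $16\Lambda^2\log|\mathcal F|$ over a finite model class $\mathcal F$, and $O(\Lambda^2d\log T)$ over $d$-dimensional linear models in $T$ rounds (Proposition 1).

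Section 2 reviews earlier work and describes the setting. Section 3 proves the characterization. Sections 4 and 5 treat stability and prediction, and Section 6 discusses limitations. The remaining proofs and the examples are in the electronic companion (EC).

## 2. Related literature and a description of the setting

### 2.1 On the characterizations available for elicitable statistics

Osband (1985) observed that the level sets of an elicitable statistic are convex. Lambert et al. (2008) proved a converse for continuous, nowhere locally constant statistics of finitely many outcomes. Steinwart et al. (2014) proved one for distributions with bounded densities. In both works, a loss is obtained by multiplying an identification function, whose expectation vanishes at the true value, by a weight and integrating it. Frongillo and Kash (2021) and Finocchiaro et al. (2021) study how many real predictions are needed when one does not suffice.

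The idea of choosing the weight so that the loss becomes convex is that of Finocchiaro and Frongillo (2018), who build the weight from derivatives of the identification function. The closest work in technique is Barczy and Páles (2024). They study estimators defined by the sign change of an estimating equation on finite samples, and show that the estimating function can be replaced by a monotone one. Our Lemma 2 is a rescaling statement of the same kind, and we claim no novelty for the rescaling idea. The ratio inequality in its proof is the signed-ratio condition of Quah and Strulovici (2012).

What we add is a way to use such a rescaling beyond finite samples and regular identification functions. We apply it to differences of an arbitrary loss to obtain an integral representation on general classes of distributions. We also apply it to shifted half-spaces, which gives the quantitative results of Section 4.

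### 2.2 The setting and a preliminary result

Let $\mathcal Y$ be a measurable space and $\mathcal P$ a convex set of probability measures on it. A measurable $f:\mathcal Y\to\mathbb R$ is *integrable* if it is integrable under every $p\in\mathcal P$, and we then write $f(p)=\mathbb E_pf(Y)$. A set is *null* if it has measure zero under every $p\in\mathcal P$. A functional on $\mathcal P$ is *affine* if it preserves finite mixtures.

**Assumption 1.** If $f$ is integrable and $f(p)\ge0$ for all $p\in\mathcal P$, then $\{y:f(y)<0\}$ is null.

The assumption holds if $\mathcal P$ contains all point masses. It also holds if $\mathcal P$ is closed under conditioning, or under reweighting by functions bounded away from zero and infinity. In these two cases one can move nearly all the mass onto $\{f<0\}$. Thus the assumption covers finite simplices, moment classes, bounded densities and positive densities.

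Throughout, $\Gamma:\mathcal P\to\mathbb R$ is not constant, $J$ is the smallest interval containing its range, and $(a,b)$ is the interior of $J$.

A *loss* is a function $\ell:J\times\mathcal Y\to(-\infty,\infty]$, measurable in $y$, such that $\ell(r,\cdot)$ is integrable for $r\in(a,b)$. At an endpoint of $J$, only its negative part has to be integrable. This allows the value $+\infty$ there, as with the logarithmic loss.

The loss *elicits* $\Gamma$ if $\ell(\Gamma(p),p)<\ell(r,p)$ for all $p\in\mathcal P$ and all $r\in J\setminus\{\Gamma(p)\}$. It is *convex* if $\ell(\cdot,y)$ is convex for every $y$. For a convex loss $L$, we write $L'(r,y)$ for the right derivative in $r$. By monotone convergence, $L'(r,p)$ is the right derivative of $L(\cdot,p)$.

The statistic is *mixture continuous* if $t\mapsto\Gamma((1-t)p+tq)$ is continuous on $[0,1]$ for all $p,q\in\mathcal P$. This is weaker than continuity in total variation or in the weak topology.

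The following lemma says that the sublevel sets of $\Gamma$ are half-spaces. Arguments of this kind appear in Dekel (1986) and Lambert et al. (2008). A proof for our setting is in Section EC.1.

**Lemma 1.** *Suppose that $\Gamma$ is mixture continuous and has convex level sets. For every $r\in(a,b)$ there is an affine functional $v_r$ on $\mathcal P$ such that*

$$
v_r(p)\ge0\iff\Gamma(p)\le r,\qquad\qquad \Gamma(p)<r\implies v_r(p)>0. \tag{1}
$$

*Any affine functional that satisfies the equivalence in (1) is a positive multiple of $v_r$.*

### 2.3 Related work on stability and fast rates

The effect of a small contamination on a statistic is a classical measure of robustness (Hampel 1974). Bousquet and Elisseeff (2002) showed that strong convexity makes empirical risk minimization stable. Exp-concavity gives logarithmic regret in online prediction (Kivinen and Warmuth 1999, Blum and Kalai 1999, Hazan et al. 2007). These learning guarantees start from a well-behaved loss. We start from a statistic and construct the loss.

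## 3. An exact characterization for convex elicitation and its implications

### 3.1 A characterization without smoothness

**Theorem 1 (A characterization of convex elicitation).** *Under Assumption 1, a statistic $\Gamma:\mathcal P\to\mathbb R$ is elicited by a convex loss if and only if it is elicitable and mixture continuous.*

To see why this should hold, note that $\Gamma$ determines only the signs of the functionals $v_r$. The expected slope of a convex loss at $r$ must be a positive multiple of $v_r$, and we are free to choose the multiple. The difficulty is that a single choice has to make the slope nondecreasing for all distributions at once. The next lemma shows that such a choice exists whenever the half-spaces are nested.

**Lemma 2 (Rescaling).** *Let $(f_t)$ be affine functionals on $\mathcal P$, indexed by a totally ordered set, each of which takes both positive and negative values. Suppose that $f_t(p)>0$ implies $f_{t'}(p)\ge0$ whenever $t<t'$. Then there are numbers $w_t>0$ such that $w_tf_t(p)$ is nondecreasing in $t$ for every $p\in\mathcal P$.*

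*Proof.* First consider two affine functionals $f,g$ such that $g\ge0$ wherever $f>0$. We claim that

$$
f(p)>0>g(q)\quad\implies\quad g(p)>0>f(q)\ \text{ and }\ \frac{f(p)}{g(p)}\le\frac{f(q)}{g(q)}. \tag{2}
$$

Apply the hypothesis to the mixture $(p+sq)/(1+s)$, where $s\ge0$. It says that $f(p)+sf(q)>0$ implies $g(p)+sg(q)\ge0$. Taking $s$ small and positive gives $g(p)>0$. Taking $s$ large rules out $f(q)\ge0$. Letting $s$ increase to $f(p)/|f(q)|$ gives the ratio inequality.

For $t<t'$, define

$$
\alpha(t,t')=\sup\prod_{i=1}^k\frac{f_{t_{i-1}}(p_i)}{f_{t_i}(p_i)}.
$$

The supremum is over all finite chains $t=t_0<\dots<t_k=t'$ and all $p_i\in\mathcal P$ with $f_{t_{i-1}}(p_i)>0$. Every factor is positive by (2).

If $f_{t'}(q)<0$, then (2) shows that $f_{t_i}(q)<0$ for all $i$ and that the $i$th factor is at most $f_{t_{i-1}}(q)/f_{t_i}(q)$. These bounds telescope. Together with the chain of length one, they give

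$$
\frac{f_t(p)}{f_{t'}(p)}\le\alpha(t,t')\le\frac{f_t(q)}{f_{t'}(q)}
\qquad\text{whenever } f_t(p)>0>f_{t'}(q). \tag{3}
$$

In particular, $0<\alpha(t,t')<\infty$.

Inserting a point into a chain, and using the same $p_i$ on both sides of it, leaves the product unchanged. Hence $\alpha(t,t'')=\alpha(t,t')\,\alpha(t',t'')$ for $t<t'<t''$. Fix an index $t^*$ and put $w_{t^*}=1$. Put $w_t=\alpha(t^*,t)$ for $t>t^*$ and $w_t=1/\alpha(t,t^*)$ for $t<t^*$. Then $w_{t'}/w_t=\alpha(t,t')$ for all $t<t'$.

It remains to check that $w_tf_t(p)\le w_{t'}f_{t'}(p)$. If $f_t(p)>0$, this is the first inequality in (3). If $f_{t'}(p)<0$, it is the second. Otherwise $f_t(p)\le0\le f_{t'}(p)$. ∎

*Proof of Theorem 1.*

*Necessity.* Let $L$ be a convex loss that elicits $\Gamma$, and let $r\in(a,b)$. The left and right derivatives of $L(\cdot,p)$ at $r$ are finite and affine in $p$. Because the minimizer is unique, $\Gamma(p)>r$ holds exactly when the right derivative is negative. Likewise, $\Gamma(p)<r$ holds exactly when the left derivative is positive. Both conditions define relatively open subsets of any segment in $\mathcal P$. Thus $\Gamma$ is mixture continuous.

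*Sufficiency.* Let $\ell$ elicit a mixture continuous $\Gamma$. A report that is optimal for two distributions is optimal for their mixtures, so the level sets of $\Gamma$ are convex and Lemma 1 applies. By the intermediate value theorem, the range of $\Gamma$ is all of $J$. We construct the convex loss in three steps.

**(a) Each $v_r$ is the expectation of an integrable function $V_r$.** For $s<s'$ in $(a,b)$, let $d_{s,s'}=\ell(s',\cdot)-\ell(s,\cdot)$. Then

$$
d_{s,s'}(p)>0\ \text{ if }\Gamma(p)\le s,\qquad\qquad d_{s,s'}(p)<0\ \text{ if }\Gamma(p)\ge s'. \tag{4}
$$

For the first claim, choose $q$ with $\Gamma(q)=s'$. The segment from $p$ to $q$ contains some $m$ with $\Gamma(m)=s$. Elicitation gives $d_{s,s'}(q)<0<d_{s,s'}(m)$, and hence $d_{s,s'}(p)>0$. The second claim is symmetric.

Fix $r\in(a,b)$ and a sequence $s_1>s_2>\cdots$ in $(r,b)$ that converges to $r$. Put $d_n=d_{s_{n+1},s_n}$, and order the functionals as

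$$
v_r,\ \ldots,\ d_3,\ d_2,\ d_1 .
$$

Each of them takes both signs. If $v_r(p)>0$, then $\Gamma(p)\le r$, so every $d_n(p)$ is positive. If $d_n(p)>0$, then $\Gamma(p)<s_n$ by (4), so $d_k(p)>0$ for every $k<n$. Lemma 2 therefore gives weights $w_n>0$ with

$$
v_r\le\cdots\le w_2d_2\le w_1d_1\qquad\text{on }\mathcal P.
$$

By Assumption 1, the sequence $w_nd_n(y)$ is nonincreasing outside a null set. Call its limit $g(y)$. Monotone convergence gives $g(p)=\lim_n w_nd_n(p)\ge v_r(p)$. So $g$ is integrable once we set it to zero on a null set.

If $\Gamma(p)\le r$, then $g(p)\ge v_r(p)\ge0$. If $\Gamma(p)>r$, then $d_n(p)<0$ for large $n$, so $g(p)<0$. By the uniqueness in Lemma 1, a positive multiple $V_r$ of $g$ satisfies $V_r(p)=v_r(p)$ for all $p$.

**(b) The functionals can be made monotone.** Let $Q$ be a countable dense subset of $(a,b)$. By (1), Lemma 2 applies to $(v_s)_{s\in Q}$. We obtain weights $w(s)>0$ such that $u_s(p)=w(s)v_s(p)$ is nondecreasing in $s\in Q$ for every $p$.

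**(c) Any such weights give a convex loss.** Put $U_s=w(s)V_s$. By Assumption 1 and the countability of $Q$, the function $s\mapsto U_s(y)$ is nondecreasing outside one null set. Set every $U_s$ to zero on that set. Fix $r_0\in(a,b)$ and define

$$
L'(t,y)=\inf_{s\in Q,\ s>t}U_s(y),\qquad\qquad L(r,y)=\int_{r_0}^rL'(t,y)\,dt .
$$

The function $L'(\cdot,y)$ is finite, nondecreasing and right-continuous on $(a,b)$. Hence $L(\cdot,y)$ is convex on $J$, with right derivative $L'$. It is bounded below by the integrable function $(r-r_0)L'(r_0,y)$.

Monotone convergence and Tonelli's theorem, applied after subtracting $L'(r_0,y)$, give

$$
L'(t,p)=\inf_{s\in Q,\ s>t}u_s(p),\qquad\qquad L(r,p)=\int_{r_0}^rL'(t,p)\,dt\quad(r\in J). \tag{5}
$$

By (1) and the monotonicity of $u_s(p)$, the slope $L'(t,p)$ is negative for $t<\Gamma(p)$ and positive for $t>\Gamma(p)$. Thus $\Gamma(p)$ is the unique minimizer of $L(\cdot,p)$. ∎

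### 3.2 On the reach of the characterization

With finitely many outcomes, step (a) is automatic, and elicitability can be replaced by a geometric condition.

**Corollary 1.** *Let $\mathcal P$ be the set of all distributions on a finite set. Then $\Gamma$ is elicited by a convex loss if and only if it is continuous and has convex level sets.*

The proof is in Section EC.1. Theorem 1 also applies to every continuous elicitable statistic of bounded densities, which is the setting of Steinwart et al. (2014).

The theorem gives upper bounds in higher dimensions as well. Suppose that a target is a function of $k$ elicitable, mixture continuous real-valued statistics. The sum of their convex losses is then a convex loss with $k$-dimensional predictions whose minimizer determines the target.

Three examples in Section EC.4 show that the formulation cannot be simplified:

- Theorem 1 fails without Assumption 1, even for three outcomes (Example 1).
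- With infinitely many outcomes, convex level sets cannot replace elicitability (Example 2).
- The value $+\infty$ at an endpoint of $J$ can be unavoidable (Example 3).

## 4. Stable statistics and strongly convex losses

Theorem 1 does not control the shape of the loss, which may be nearly flat in some places and very steep in others. We now show that its shape is governed by the stability of the statistic.

### 4.1 A curvature formulation of sensitivity

We say that $\Gamma$ has *sensitivity at most $\Lambda$* if

$$
\big|\Gamma((1-\varepsilon)m+\varepsilon p)-\Gamma((1-\varepsilon)m+\varepsilon q)\big|\le\Lambda\varepsilon
\qquad\text{for all } m,p,q\in\mathcal P,\ \varepsilon\in[0,1]. \tag{6}
$$

This holds whenever $\Gamma$ is $\Lambda$-Lipschitz in total variation. When $\mathcal P$ contains the point masses, it implies that replacing one of $n$ sample points moves the statistic by at most $\Lambda/n$. Condition (6) implies mixture continuity, and the case $\varepsilon=1$ gives $b-a\le\Lambda$.

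For a convex loss $L$, define the *spread* of its slopes at $r\in(a,b)$ by

$$
S_L(r)=\sup_yL'(r,y)-\inf_yL'(r,y).
$$

**Theorem 2 (Sensitivity and curvature).** *Suppose that Assumption 1 holds and that $\Gamma$ is elicitable. Then $\Gamma$ has sensitivity at most $\Lambda$ if and only if it is elicited by a convex loss $L$ with finite spread such that*

$$
L'(s,y)-L'(r,y)\ \ge\ \frac1\Lambda\int_r^sS_L(t)\,dt
\qquad\text{for all } y\in\mathcal Y,\ a<r<s<b. \tag{7}
$$

For a twice differentiable loss, (7) reads $L''(r,y)\ge S_L(r)/\Lambda$. The squared loss on an interval of length $\Lambda$ satisfies it with equality.

The proof, given in Section EC.2, rests on the following observation. Sensitivity makes the half-spaces of $\Gamma$ nested with room to spare, so they remain nested after being shifted toward each other. When Lemma 2 is applied to the shifted half-spaces, the size of the shift becomes a lower bound on the increase in slope.

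### 4.2 A loss with the properties of the squared loss

A loss is *$\mu$-strongly convex* if $L(r,y)-\mu r^2/2$ is convex in $r$ for every $y$. It is *$1$-exp-concave* if $e^{-L(r,y)}$ is concave in $r$ for every $y$. For the mean of an outcome in $[0,\Lambda]$, the loss $(r-y)^2/(2\Lambda^2)$ is bounded, $1$-exp-concave and $\Lambda^{-2}$-strongly convex. Every stable elicitable statistic has a comparable loss.

**Theorem 3 (A counterpart of the squared loss).**

*a) Suppose that Assumption 1 holds and that $\Gamma$ is elicitable with sensitivity at most $\Lambda$. Then $\Gamma$ is elicited by a loss $L:[a,b]\times\mathcal Y\to[0,1]$ that is $1$-exp-concave and $1/(8\Lambda^2)$-strongly convex. In particular,*

$$
L(r,p)-L(\Gamma(p),p)\ \ge\ \frac{(r-\Gamma(p))^2}{16\Lambda^2}
\qquad\text{for all } r\in[a,b],\ p\in\mathcal P. \tag{8}
$$

*b) For every $\Lambda>0$, there is an elicitable statistic with sensitivity $\Lambda$ for which every $1$-exp-concave, $\mu$-strongly convex eliciting loss has $\mu\le4/\Lambda^2$.*

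The proof, also in Section EC.2, first shows that (7) prevents the spread from varying too much. Its integral is at most $\Lambda$ times its smallest value. This gives boundedness and strong convexity together. A second rescaling, by a factor between $1$ and $\sqrt e$, then gives up part of the curvature in exchange for exp-concavity.

## 5. Prediction of conditional statistics at fast rates

As an application, consider the following online regression problem. In round $t=1,\dots,T$, the learner sees a covariate $x_t$ and predicts $r_t\in[a,b]$. An outcome $Y_t$ is then drawn from a distribution $p_t\in\mathcal P$. Both $x_t$ and $p_t$ may depend arbitrarily on the past.

Let $\mathcal F$ be a class of predictors with values in $[a,b]$. We consider two cases:

- $\mathcal F$ is finite, and $R=\log|\mathcal F|$.
- $\mathcal F=\{x\mapsto\langle\theta,x\rangle:\theta\in K\}$ for a convex body $K\subset\mathbb R^d$, and $R=1+d\log(T+1)$.

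The learner uses the loss $L$ of Theorem 3. It predicts the average of $f(x_t)$ under the uniform distribution on $\mathcal F$ (or on $K$), reweighted by $\exp(-\sum_{s<t}L(f(x_s),Y_s))$.

**Proposition 1.** *Under the hypotheses of Theorem 3(a), for every sequence of outcomes and every $f\in\mathcal F$,*

$$
\sum_{t=1}^T\big(L(r_t,Y_t)-L(f(x_t),Y_t)\big)\le R.
$$

*If a fixed $f\in\mathcal F$ satisfies $f(x_t)=\Gamma(p_t)$ in every round, then*

$$
\mathbb E\sum_{t=1}^T\big(r_t-\Gamma(p_t)\big)^2\le16\Lambda^2R .
$$

The forecaster and its regret analysis are standard, and the short proof is in Section EC.3. The contribution of Theorem 3 is that they apply to every stable elicitable statistic. Nothing about $p_t$ is modeled except the value $\Gamma(p_t)$, and the bound depends on the statistic only through $\Lambda$.

## 6. Limitations

**Scope of the characterization.** The results concern single-valued statistics with values in $\mathbb R$. Quantiles are covered on classes where they are unique, such as positive densities. The total order of the reports is essential in Lemma 2, so the argument does not apply to general vector-valued statistics.

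**Behavior at the endpoints.** The loss in Theorem 3 is Lipschitz on compact subintervals of $(a,b)$, uniformly in $y$. Example 3 shows that a stable statistic may have no convex loss that is Lipschitz on all of $[a,b]$.

**Computation.** The weights are defined through suprema and limits. We prove that the losses exist, but we do not bound the cost of evaluating them for a general statistic.

## 7. Conclusions

For real-valued elicitable statistics on a rich class of distributions, requiring a convex loss amounts to requiring continuity along mixtures. The curvature that the loss can have, relative to the spread of its slopes, is determined exactly by the sensitivity of the statistic. In particular, every stable elicitable statistic has a loss that matches the squared loss in boundedness, strong convexity and exp-concavity, up to absolute constants.

# E-companion

## EC.1 Proofs of the results in Sections 2 and 3

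### Proof of Lemma 1

A continuous function on $[0,1]$ whose level sets are intervals is monotone. Hence $\Gamma$ is monotone along segments, and the sets $\{\Gamma\le r\}$ and $\{\Gamma>r\}$ are convex.

Choose $p_0,q_0$ with $\Gamma(p_0)<r<\Gamma(q_0)$. Let $F\subset\mathcal P$ be a finite set containing both, and regard $\Gamma$ as a function on the simplex of mixture weights over $F$. By finite-dimensional separation, there is a nonconstant affine function $v$ on this simplex with $v\ge0$ on $\{\Gamma\le r\}$ and $v\le0$ on $\{\Gamma>r\}$.

Suppose that $v(q)=0$ at a point with $\Gamma(q)>r$. By mixture continuity, a small step from $q$ toward any point of the simplex stays in $\{\Gamma>r\}$. Hence $v\le0$ everywhere, and so $v(p_0)=0$. The same argument at $p_0$ then gives $v\ge0$ everywhere, contradicting that $v$ is nonconstant. Thus $v<0$ on $\{\Gamma>r\}$. By the symmetric argument, $v>0$ on $\{\Gamma<r\}$. So $v$ satisfies (1).

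Normalize $v(q_0)=-1$. The equivalence in (1) then forces

$$
v(p)=\max\Big\{s\ge0:\Gamma\Big(\frac{p+sq_0}{1+s}\Big)\le r\Big\}\qquad\text{if }\Gamma(p)\le r,
$$

$$
v(q)=-v(p_0)\,\min\Big\{s\ge0:\Gamma\Big(\frac{q+sp_0}{1+s}\Big)\le r\Big\}\qquad\text{if }\Gamma(q)>r.
$$

These formulas do not depend on $F$ or on the choice of mixture weights. They define a functional $v_r$ on $\mathcal P$ that satisfies (1). It is affine because any two distributions belong to a common $F$.

Any affine functional that satisfies the equivalence in (1) is negative at $q_0$. After normalization it obeys the same two formulas, which proves uniqueness. ∎

### Proof of Corollary 1

Suppose that a convex loss elicits $\Gamma$. The necessity part of Theorem 1 shows that $\{\Gamma>r\}$ and $\{\Gamma<r\}$ are relatively open half-spaces of the simplex. So $\Gamma$ is continuous, and its level sets are convex because it is elicitable.

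Conversely, apply Lemma 1 and put $V_r(y)=v_r(\delta_y)$, where $\delta_y$ is the point mass at $y$. Then $V_r(p)=v_r(p)$ because $v_r$ is affine. Steps (b) and (c) in the proof of Theorem 1 give a convex loss. ∎

## EC.2 Proofs of the results in Section 4

### Proof of Theorem 2

*Sufficiency of (7).* Let $p_0=(1-\varepsilon)m+\varepsilon p$ and $p_1=(1-\varepsilon)m+\varepsilon q$. We may assume that $\Gamma(p_0)<\Gamma(p_1)$. For $r$ strictly between these two values, put

$$
\varphi(r)=L'(r,p_0)>0,\qquad\psi(r)=-L'(r,p_1)>0,\qquad\tau=\frac{\varphi}{\varphi+\psi}.
$$

The function $\tau$ is nondecreasing and takes values in $(0,1)$. Moreover,

$$
\varphi(r)+\psi(r)=\varepsilon\big(L'(r,p)-L'(r,q)\big)\le\varepsilon S_L(r).
$$

Taking expectations in (7) shows that $\varphi'\ge S_L/\Lambda$ and $-\psi'\ge S_L/\Lambda$ almost everywhere. Therefore, almost everywhere,

$$
\tau'=\frac{\varphi'\psi-\varphi\psi'}{(\varphi+\psi)^2}\ge\frac{S_L}{\Lambda(\varphi+\psi)}\ge\frac1{\Lambda\varepsilon}.
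$$

The derivative of a nondecreasing function with values in $(0,1)$ has integral at most one. Hence $\Gamma(p_1)-\Gamma(p_0)\le\Lambda\varepsilon$.

*Necessity of (7).* Assume (6). Two points of a segment whose parameters differ by $\varepsilon$ have the form compared in (6), so $\Gamma$ is mixture continuous. Lemma 1 and step (a) of Theorem 1 therefore apply.

**Step 1: each $v_r$ is bounded.** Choose $q_0$ with $\Gamma(q_0)>r$, and choose $\varepsilon\in(0,1)$ with $\Lambda\varepsilon<\Gamma(q_0)-r$. By (6), $\Gamma((1-\varepsilon)q_0+\varepsilon p)>r$ for every $p$. By (1), this means $v_r(p)<(1-\varepsilon)|v_r(q_0)|/\varepsilon$. A lower bound follows in the same way from a distribution with $\Gamma<r$. Below, suprema and infima of functionals are taken over $\mathcal P$.

**Step 2: rescaling on a grid.** For $n\ge1$, let $h=(b-a)/2^n$ and $Q_n=\{a+jh:0<j<2^n\}$. Put $\varepsilon=h/\Lambda$, which is less than one. For consecutive points $r$ and $s=r+h$ of $Q_n$, define

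$$
f=(1-\varepsilon)v_r+\varepsilon\sup v_r,\qquad\qquad g=(1-\varepsilon)v_s+\varepsilon\inf v_s .
$$

Suppose that $f(m)>0$. Then some $p$ satisfies $v_r((1-\varepsilon)m+\varepsilon p)>0$, so $\Gamma$ is at most $r$ at this mixture. By (6), $\Gamma((1-\varepsilon)m+\varepsilon q)\le s$ for every $q$. Hence $g(m)\ge0$.

The functional $f$ takes a positive value and $g$ takes a negative value. By (2), each of them takes both signs. Lemma 2 gives $\alpha>0$ with $f\le\alpha g$. Since $\sup v_r-\alpha\inf v_s$ is positive, rearranging gives

$$
\alpha v_s-v_r\ \ge\ \varepsilon\,(\sup v_r-\alpha\inf v_s).
$$

Define weights $w_n$ on $Q_n$ by $w_n(c)=1$ at the midpoint $c=(a+b)/2$, and by $w_n(s)=\alpha\,w_n(r)$ for each consecutive pair, with its own $\alpha$. The functionals $u_r=w_n(r)v_r$ then satisfy

$$
u_s(p)-u_r(p)\ \ge\ \frac{s-r}{\Lambda}\,\big(\sup u_r-\inf u_s\big)\qquad\text{for all }p\in\mathcal P \tag{EC.1}
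$$

whenever $r<s$ are consecutive. In particular, $u_r$ is nondecreasing in $r$, and so are $\sup u_r$ and $\inf u_r$. Summing over consecutive pairs extends (EC.1) to all $r<s$ in $Q_n$.

**Step 3: passing to the limit.** Let $Q=\bigcup_nQ_n$. For $r\in Q$ with $r>c$, choose $p,q$ with $\Gamma(p)<c$ and $\Gamma(q)>r$. For every $n$ with $r\in Q_n$, monotonicity gives

$$
0<\frac{v_c(p)}{v_r(p)}\le w_n(r)\le\frac{v_c(q)}{v_r(q)}<\infty .
$$

Similar bounds hold for $r<c$. Along a diagonal subsequence, $w_n$ therefore converges at every point of $Q$ to a positive finite limit $w$. The functionals $u_r=w(r)v_r$ satisfy (EC.1) for all $r<s$ in $Q$.

Step (c) of Theorem 1 turns these weights into a convex loss $L$ that elicits $\Gamma$. Put

$$
B_0(r)=\sup_pL'(r,p),\qquad\qquad A_0(r)=-\inf_pL'(r,p).
$$

Both functions are finite and monotone. Approach $r$ and $s$ from the right within $Q$, and use (5) and (EC.1). This gives

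$$
L'(s,p)-L'(r,p)\ge\frac{s-r}{\Lambda}\big(B_0(r)+A_0(s)\big)\qquad\text{for } a<r<s<b.
$$

Summing over finer and finer partitions of $[r,s]$ yields

$$
L'(s,p)-L'(r,p)\ge\frac1\Lambda\int_r^s(A_0+B_0)\,dt .
$$

**Step 4: from distributions to outcomes.** By Assumption 1, there is a null set $N$ such that, for $y\notin N$ and all $r<s$ in $Q$,

$$
-A_0(r)\le L'(r,y)\le B_0(r),\qquad L'(s,y)-L'(r,y)\ge\frac1\Lambda\int_r^s(A_0+B_0)\,dt .
$$

For $y\in N$, replace $L(\cdot,y)$ by $L(\cdot,y_0)$ for a fixed $y_0\notin N$. This changes no expected loss.

By right-continuity, the second inequality extends to all $r<s$ in $(a,b)$. The first shows that $S_L$ is finite. It also shows that $S_L\le A_0+B_0$ except possibly at the countably many discontinuities of $A_0$ and $B_0$. This proves (7). ∎

### Proof of Theorem 3

*Part (a).* Let $L_0$ be the loss given by Theorem 2. Write

$$
V=L_0',\qquad B(r)=\sup_yV(r,y),\qquad A(r)=-\inf_yV(r,y),\qquad S=A+B.
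$$

At each $r\in(a,b)$, the expected slope takes both signs, so $A$ and $B$ are positive and $|V|\le S$. The function $A$ is nonincreasing and $B$ is nondecreasing.

**Step 1: normalization.** For $r<s<b$, choose $y$ with $V(s,y)<0$. By (7),

$$
A(r)\ge V(s,y)-V(r,y)\ge\frac1\Lambda\int_r^sS\,dt .
$$

Hence $\int_r^bS\le\Lambda A(r)$. Symmetrically, $\int_a^rS\le\Lambda B(r)$. Adding these gives $\int_a^bS\le\Lambda S(r)$ for every $r$, and in particular $\inf S>0$.

Condition (7) is preserved when $L_0$ is multiplied by a positive constant. We may therefore assume that

$$
\inf S=\frac1\Lambda,\qquad\qquad\int_a^bS\,dt\le1. \tag{EC.2}
$$

For any $r$ and $r'$, we have $A(r)\le S(r')$ if $r'\le r$, and $B(r)\le S(r')$ if $r'\ge r$. Thus $\min\{A(r),B(r)\}\le1/\Lambda$ for every $r$. Let $r^*=\inf\{r:A(r)\le1/\Lambda\}$, with $r^*=b$ if this set is empty. Then, for all $y$,

$$
V(r,y)\ge-\frac1\Lambda\ \text{ if } r>r^*,\qquad\qquad V(r,y)\le\frac1\Lambda\ \text{ if } r<r^*. \tag{EC.3}
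$$

**Step 2: a second rescaling.** Fix $r_0\in(a,b)$ and define

$$
\omega(r)=\exp\Big(\frac12\Big|\int_{r^*}^rS\,dt\Big|\Big),\qquad W=\frac{\omega V}{4},\qquad L(r,y)=\frac12+\int_{r_0}^rW(t,y)\,dt .
$$

By (EC.2), $1\le\omega\le\sqrt e$ and $\int_a^b|W|\,dt\le\sqrt e/4<1/2$. So $L(\cdot,y)$ is continuous on $[a,b]$ with values in $[0,1]$. The positive factor $\omega/4$ does not change the sign of any expected slope, so $L$ elicits $\Gamma$.

**Step 3: curvature.** Fix $y$. The function $\omega$ is locally Lipschitz on $(a,b)$. Almost everywhere, $\omega'=\pm\omega S/2$, with the plus sign for $r>r^*$ and the minus sign for $r<r^*$. The product rule for Stieltjes measures and (7) give

$$
dW=\frac14\big(\omega\,dV+V\omega'\,dr\big)\ \ge\ \frac{\omega S}{4}\Big(\frac1\Lambda\pm\frac V2\Big)dr .
$$

By (EC.3), $\pm V\ge-1/\Lambda$. Hence the last bracket is at least $\frac12\max\{1/\Lambda,|V|\}$, and

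$$
dW\ \ge\ \frac{\omega S}{8}\max\Big\{\frac1\Lambda,\,|V|\Big\}\,dr .
$$

Since $\omega\ge1$ and $S\ge1/\Lambda$, we get $dW\ge dr/(8\Lambda^2)$. This is the claimed strong convexity, and (8) follows from it.

Since $S\ge|V|$ and $\omega<2$, we also get

$$
dW\ \ge\ \frac{\omega V^2}{8}\,dr=\frac{2W^2}{\omega}\,dr\ \ge\ W^2\,dr .
$$

The right derivative of $e^{-L}$ is $-We^{-L}$. Its Stieltjes measure is $-e^{-L}(dW-W^2dr)$, which is nonpositive. Thus $e^{-L}$ is concave.

*Part (b).* Let $\Gamma$ be the mean of a distribution on $\{0,\Lambda\}$, which has sensitivity $\Lambda$. Let $L$ be a $1$-exp-concave, $\mu$-strongly convex loss that elicits it. Put $z=L'(\Lambda/2,0)$.

The function $L(\cdot,0)$ is minimized at $0$, so strong convexity gives $z\ge\mu\Lambda/2$. The function $e^{-L(\cdot,0)}$ is concave and nonnegative, so its tangent at $\Lambda/2$ is nonnegative at $\Lambda$. This gives $1-z\Lambda/2\ge0$. Together, these inequalities give $\mu\le4/\Lambda^2$. ∎

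## EC.3 Proof of Proposition 1

Let $\pi$ be the uniform distribution on the class, and put

$$
Z_t=\int\exp\Big(-\sum_{s\le t}L(g(x_s),Y_s)\Big)\,d\pi(g),\qquad Z_0=1.
$$

Exp-concavity and Jensen's inequality give $Z_t/Z_{t-1}\le e^{-L(r_t,Y_t)}$. Hence $\sum_tL(r_t,Y_t)\le-\log Z_T$.

Fix $f\in\mathcal F$, and let $H=\sum_tL(f(x_t),Y_t)$. In the finite case, $Z_T\ge e^{-H}/|\mathcal F|$.

In the linear case, let $\theta$ be the parameter of $f$. The set $\{(T\theta+z)/(T+1):z\in K\}$ lies in $K$ and has $\pi$-measure $(T+1)^{-d}$. The function $e^{-L}$ is concave and nonnegative. So on this set, the factor from each round is at least $T/(T+1)$ times its value at $\theta$. Hence $Z_T\ge(T+1)^{-d}e^{-1}e^{-H}$. This proves the regret bound in both cases.

Now suppose that $f(x_t)=\Gamma(p_t)$ in every round. By (8), the conditional expectation of $L(r_t,Y_t)-L(f(x_t),Y_t)$, given everything before $Y_t$ is drawn, is at least $(r_t-\Gamma(p_t))^2/(16\Lambda^2)$. Taking expectations in the regret bound completes the proof. ∎

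## EC.4 Illustrative examples

Examples 1 and 3 use the following consequence of Lemma 1. If a convex loss $L$ elicits $\Gamma$, then $L'(r,p)\ge0$ exactly when $\Gamma(p)\le r$. So $L'(r,\cdot)$ is a positive multiple of $v_r$ on $\mathcal P$.

**Example 1 (Assumption 1 cannot be dropped).** Let $\mathcal Y=\{1,2,3\}$ and $\mathcal P=\{p:p_3\ge1/2\}$. Put $f=(1,-1,0)$ and $g=(-1,-1,2)$, so that $g(p)\ge1/2$ on $\mathcal P$. The statistic $\Gamma(p)=f(p)/g(p)$ is smooth, has range $[-1,1]$, and is elicited by $r^2g(y)/2-rf(y)$.

Since $\mathcal P$ spans $\mathbb R^3$, a convex eliciting loss would satisfy $L'(r,y)=w(r)(rg(y)-f(y))$ with $w>0$. These three nondecreasing functions of $r$ sum to zero, so each is constant. But $L'(r,3)=2rw(r)$ changes sign at $r=0$. Hence no convex loss elicits $\Gamma$.

**Example 2 (Convex level sets do not suffice).** Let $\mathcal P$ be the set of all Borel distributions on $[0,1]$, and let $\Gamma(p)$ be the total mass of the atoms of $p$. This statistic is affine, so it has convex level sets and sensitivity one.

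If $\ell$ elicited it, the point masses would give $\ell(1,y)<\ell(0,y)$ for every $y$. Then $\ell(1,p)\le\ell(0,p)$ for the uniform distribution $p$, although $\Gamma(p)=0$. So $\Gamma$ is not elicitable.

**Example 3 (Behavior at an endpoint).** Let $\mathcal P$ be the set of all distributions on $\{1,2,3\}$. For $\theta\in\{1/2,1\}$ and $r\in(0,1)$, put

$$
V(r,1)=-\sqrt{1-r},\qquad V(r,2)=1-\sqrt{1-r},\qquad V(r,3)=V(r,2)+\frac{r}{(1-r)^{\theta}}.
$$

These functions are strictly increasing. Their integrals therefore form a convex loss that elicits a statistic $\Gamma$ with range $[0,1]$.

Any convex loss for $\Gamma$ has $L'=wV$ with $w>0$. Since $w(r)V(r,2)$ is nondecreasing and $0<V(r,2)\le1$, the weight $w$ is bounded below by some $c>0$ on $[1/2,1)$. Thus $L'(r,3)\ge c\,r(1-r)^{-\theta}$ on that interval.

For $\theta=1$, this forces $L(1,3)=+\infty$.

For $\theta=1/2$, the spread of $V$ is at most $2/\sqrt{1-r}$, and each $V(\cdot,y)$ has derivative at least $1/(2\sqrt{1-r})$. By Theorem 2, $\Gamma$ has sensitivity at most $4$. Nevertheless, every convex loss that elicits it has unbounded slope.
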